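# Implicit Regularization by Replacing One Sample: Short Proofs for Phase Retrieval, Matrix Completion, and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent often solves nonconvex estimation problems without explicit regularization. Ma, Wang, Chi and Chen proved this, with spectral initialization, for Gaussian phase retrieval, noisy completion of an incoherent positive semidefinite matrix with bounded condition number, and blind deconvolution with Fourier and Gaussian designs.

This paper gives a short common proof of all three of their main theorems, under the same sample size and noise assumptions. Instead of constructing leave-one-out trajectories, we compare the algorithm with itself on two data sets that differ in one sample or one row, and on which it has behaved well so far. This comparison is deterministic, and Fubini's theorem turns it into incoherence of the next iterate. For real Gaussian phase retrieval with $m\gtrsim n\log n$ measurements, the proof also allows a constant step size.

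## 1 Introduction

### 1.1 Nonlinear systems and gradient descent

Many estimation problems ask for the solution of a random system of quadratic or bilinear equations. A natural method is to compute a spectral estimate and then run gradient descent on the squared loss.

The loss is well conditioned, up to its symmetries, at points that are both close to the truth and *incoherent*, meaning not unusually aligned with any one measurement. Gradient steps make progress in this region. The difficulty is to show that the iterates stay there, since they depend on all the measurements.

### 1.2 Leave-one-out sequences

Ma, Wang, Chi and Chen [MWCC] overcame this difficulty by running a modified algorithm for each omitted sample. These auxiliary trajectories must themselves stay accurate and incoherent, stay close to the true trajectory, and be aligned with it and with the truth. The resulting inductions and their supporting estimates occupy sixty lemmas.

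### 1.3 This paper

Our proof rests on the following observation.

> Fix all the data except one sample. If some value of that sample makes the first $t$ steps well behaved, choose one such value. Its trajectory is a reference point that does not depend on the actual sample.

The reference trajectory is well behaved by choice, so it needs no induction of its own. In each problem only one inequality has to be propagated probabilistically. Everything else about the trajectory follows deterministically.

Each problem has a further simplification.

- **Phase retrieval.** We measure incoherence relative to the size of each observation. The Hessian is then bounded above and below by two fixed matrices, with no truncation or uniform concentration over iterates.
- **Matrix completion.** We track $(XX^\top-M^\star)X^\star$, which is invariant under rotations of $X$. No perturbation theory for optimal rotations is needed.
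- **Blind deconvolution.** We compare trajectories without aligning them. One Bernstein bound replaces the grouping of Fourier vectors into bins.

A leave-one-out estimator appears only in the analysis of the initialization. Beyond textbook facts, we use three standard concentration inequalities, stated in Appendix D. No result of [MWCC] is assumed.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The $j$th row of $X$ is $X_j$, and $\|X\|_{2,\infty}=\max_j\|X_j\|$. The largest absolute row sum is $\|\cdot\|_{\infty\to\infty}$, and $\circ$ is the entrywise product. Set
$$d(X,X')=\min_R\|XR-X'\|_{\rm F},$$
where $R$ ranges over orthogonal matrices, or unitary matrices in the complex case. At a minimizer, $(XR)^{\mathsf H}X'$ is Hermitian and positive semidefinite.

Constants in $\lesssim$ and $O(\cdot)$, and those written $C$, are absolute. In matrix completion they may depend on the fixed condition number. Each theorem has a large constant $C_0$ in its hypothesis. We may also assume that $n$ (in blind deconvolution, $m$) is large, since otherwise the probability bounds are vacuous. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly, as both $C_0$ and this dimension grow. Eigenvectors and minimizers are chosen measurably. Notation for each problem is local to that problem.

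## 2 Main results

### 2.1 Phase retrieval

Fix $x^\star\in\mathbb R^n\setminus\{0\}$. We observe $y_j=(a_j^\top x^\star)^2$ for independent $a_1,\dots,a_m\sim\mathcal N(0,I_n)$. Put
$$f(x)=\frac1{4m}\sum_j\big[(a_j^\top x)^2-y_j\big]^2,\qquad Y=\frac1m\sum_jy_ja_ja_j^\top .$$
Let $x^0$ be a leading eigenvector of $Y$ of length $\sqrt{\lambda_1(Y)/3}$, and let $x^{t+1}=x^t-\eta\nabla f(x^t)$. Negating $x^0$ negates all iterates, so we take $\langle x^0,x^\star\rangle\ge0$.

**Theorem 1.** *Suppose $m\ge C_0n\log n$. Fix $0<\eta_0\le1/10$ and set $\eta=\eta_0/\|x^0\|^2$. With probability $1-O(mn^{-10}/\eta_0)$, for all $t\ge0$,*
$$\|x^t-x^\star\|\le\tfrac12(1-\eta\|x^\star\|^2)^t\|x^\star\|,\qquad \max_j|a_j^\top(x^t-x^\star)|\le\sqrt{\log n}\,\|x^\star\| .$$

Taking $\eta_0=c_1/\log n$ for a small constant $c_1$ gives [MWCC, Theorem 1].

### 2.2 Low-rank matrix completion

Let $M^\star=U^\star\Sigma U^{\star\top}\in\mathbb R^{n\times n}$ be positive semidefinite of rank $r$, with $\|U^\star\|_{2,\infty}\le\sqrt{\mu r/n}$. Its extreme nonzero eigenvalues are $\sigma_{\max}$ and $\sigma_{\min}$. Put $\kappa=\sigma_{\max}/\sigma_{\min}$ and $X^\star=U^\star\Sigma^{1/2}$.

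For $j\le k$, let $\delta_{jk}=\delta_{kj}$ be Bernoulli$(p)$, and let $E_{jk}=E_{kj}$ be centered with sub-Gaussian norm at most $\sigma$. All these variables are independent. We observe $Y_{jk}=M^\star_{jk}+E_{jk}$ when $\delta_{jk}=1$, and set
$$f(X)=\frac1{4p}\sum_{j,k}\delta_{jk}\big[(XX^\top)_{jk}-Y_{jk}\big]^2,\qquad M^0=(\delta_{jk}Y_{jk}/p)_{j,k}.$$
Let $X^0=U^0\Lambda^{1/2}$, where $(U^0,\Lambda)$ are the top $r$ eigenpairs of $M^0$. Let $X^{t+1}=X^t-\eta\nabla f(X^t)$, and let the rotation $\widehat H^t$ attain $d(X^t,X^\star)$.

**Theorem 2.** *Let $\kappa$ be a fixed constant. Suppose*
$$np\ge C_0\mu^3r^3\log^3n,\qquad \sigma\sqrt{\frac np}\le\frac{\sigma_{\min}}{C_0\sqrt{\kappa^3\mu r\log^3n}},\qquad 0<\eta\le\frac1{3\sigma_{\max}} .$$
*Put $\rho=1-\eta\sigma_{\min}/5$ and*
$$\varepsilon_t=\rho^t\frac{\mu r}{\sqrt{np}}+\frac{\sigma}{\sigma_{\min}}\sqrt{\frac np}.$$
*For any $T\ge1$, with probability $1-O(Tn^{-9})$, for all $0\le t\le T$,*
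$$\begin{aligned}
\|X^t\widehat H^t-X^\star\|_{\rm F}&\lesssim\varepsilon_t\|X^\star\|_{\rm F},\\
\|X^t\widehat H^t-X^\star\|_{2,\infty}&\lesssim\varepsilon_t\sqrt{\log n}\,\|X^\star\|_{2,\infty},\\
\|X^t\widehat H^t-X^\star\|&\lesssim\varepsilon_t\|X^\star\| .
\end{aligned}$$

Taking $T=O(n^5)$ gives [MWCC, Theorem 2].

### 2.3 Blind deconvolution

Fix $h^\star,x^\star\in\mathbb C^K$ with $\|h^\star\|=\|x^\star\|>0$. Let $B$, with rows $b_j^{\mathsf H}$, consist of the first $K$ columns of the unitary $m\times m$ Fourier matrix. Let $A$ have rows $a_j^{\mathsf H}$, where the $a_j\sim\mathcal N(0,I_K/2)+i\mathcal N(0,I_K/2)$ are independent. Assume $\max_j|b_j^{\mathsf H}h^\star|\le\mu\|h^\star\|/\sqrt m$.

We observe $y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j$. Let $h^0,x^0$ be the leading left and right singular vectors of $M=\sum_jy_jb_ja_j^{\mathsf H}$, each scaled to length $\sqrt{\sigma_1(M)}$. For $z=(h,x)$, write $w_j=b_j^{\mathsf H}hx^{\mathsf H}a_j-y_j$. Scaled Wirtinger gradient descent on $\sum_j|w_j|^2$ is
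$$z^{t+1}=z^t-\eta g(z^t),\qquad g(z)=\sum_j\left(\frac{w_j\,(a_j^{\mathsf H}x)\,b_j}{\|x\|^2},\ \frac{\overline{w_j}\,(b_j^{\mathsf H}h)\,a_j}{\|h\|^2}\right).$$
Put $z_\alpha=(h/\bar\alpha,\alpha x)$ and $\operatorname{dist}(z,z^\star)=\min_{\alpha\ne0}\|z_\alpha-z^\star\|$. Let $\alpha^t$ attain this minimum for $z^t$.

**Theorem 3.** *Suppose $m\ge C_0\mu^2K\log^9m$ and $0<\eta\le1/2$. With probability $1-O(m^{-10}/\eta)$, for all $t\ge0$,*
$$\operatorname{dist}(z^t,z^\star)\le\frac{(1-\eta/4)^t}{\log^2m}\|z^\star\|,$$
$$\max_l|a_l^{\mathsf H}(\alpha^tx^t-x^\star)|\le\frac{\|x^\star\|}{\log^{3/2}m},\qquad \max_l\big|b_l^{\mathsf H}h^t/\overline{\alpha^t}\big|\le\frac{3\mu}{\sqrt m}\|h^\star\| .$$

A constant $\eta$ gives [MWCC, Theorem 3], whose last bound has an extra factor $\log^2m$.

## 3 Related work

Wirtinger flow was analyzed by Candès, Li and Soltanolkotabi [CLS], and regularized descent for blind deconvolution by Li, Ling, Strohmer and Wei [LLSW]. Apart from the small improvements noted above, Theorems 1–3 are due to [MWCC]. So is the plan of combining local contraction with an induction on incoherence. We also reuse, with proofs, several of their elementary ideas: the Cauchy–Schwarz treatment of late iterates, the splitting behind (9), the optimality identity (17), and the bounds on Fourier row sums and Gaussian submatrices in Appendix C.

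The closest simplification we know is by Chen, Liu and Li [CLL]. They treat noiseless rectangular completion, shorten the Hessian analysis and lower the sample size. Like them, we use a deterministic inequality for the sampling matrix of the kind found in [BJ]. Their proof retains leave-one-out trajectories, as do the later analyses in [CCFMY, CFWY, CX]. Constant step sizes for phase retrieval appear in [CCFM], with random initialization and more logarithmic factors in the sample size. The recent papers [CLY, Har] obtain better sample sizes for matrix completion with different algorithms.

Comparing runs on neighboring data sets is the basic idea of algorithmic stability [BE, HRS]. Requiring bounded differences only on a likely set is familiar in concentration theory [Kut, War, Com]. Lemma 1 combines these ideas, with a set that shrinks along the trajectory. Our initialization arguments follow the leave-one-out eigenvector method of [ZB, AFWZ, MWCC].

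## 4 A general recipe

Let $\omega$ denote the data and $z^t(\omega)$ the iterates. For each $l\in[k]$, suppose that $\omega$ splits into two independent parts $(\omega_l,\omega_{-l})$. Call $\omega$ and $\omega'$ *$l$-neighbors* if $\omega_{-l}=\omega'_{-l}$. Primes will mark quantities computed from $\omega'$.

Choose an event $\mathcal E$ of typical data, scores $\psi_l(\omega,z)$ that measure coherence, and thresholds $\tau_t$. Define
$$\mathcal G_t=\{\omega\in\mathcal E:\ \psi_l(\omega,z^s(\omega))\le\tau_s\text{ for all }l\in[k]\text{ and }s<t\}.$$
In particular, $\mathcal G_0=\mathcal E$.

**Lemma 1 (replacement).** *Fix $t$. Suppose there is a nonrandom set $\mathcal Z_t$ such that the following hold for every $l$.*

- **(A)** *If $\omega\in\mathcal G_t$, then $z^t(\omega)\in\mathcal Z_t$.*
- **(B)** *For every fixed $z\in\mathcal Z_t$ and $\omega_{-l}$, we have $\mathbb P_{\omega_l}\{\psi_l(\omega,z)>\tau_t/2\}\le q$.*
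- **(C)** *If $\omega,\omega'\in\mathcal G_t$ are $l$-neighbors, then $\psi_l(\omega,z^t(\omega))\le\psi_l(\omega,z^t(\omega'))+\tau_t/2$.*

*Then $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le kq$.*

*Proof.* Fix $l$ and $\omega_{-l}$. Consider the set of $\omega_l$ for which $\omega\in\mathcal G_t$ and $\psi_l(\omega,z^t(\omega))>\tau_t$. If it is nonempty, choose one member $\omega_l'$ and put $z=z^t(\omega_l',\omega_{-l})$. By (A), $z\in\mathcal Z_t$. By (C), every member satisfies $\psi_l(\omega,z)>\tau_t/2$. By (B), the set has probability at most $q$. Integrate over $\omega_{-l}$ and sum over $l$. ∎

For each problem we describe the local geometry, deduce (A) and (B), and then verify (C).

## 5 Analysis for phase retrieval

By scaling, assume $\|x^\star\|=1$. Write $a_j=s_jx^\star+g_j$ with $g_j\perp x^\star$, and put
$$L=\log n,\qquad w_j=\sqrt{1+s_j^2},\qquad \beta_j=w_jL\sqrt n/m .$$
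We use the recipe with
$$\omega_l=g_l,\qquad \psi_l(\omega,x)=|a_l^\top(x-x^\star)|/w_l,\qquad \tau_t=1/25 .$$
Note that $l$-neighbors share all the $s_j$, including $s_l$.

**Lemma 2.** *There is an event $\mathcal E$ of probability $1-O(mn^{-10})$ on which*
$$\max_j|s_j|\le5\sqrt L,\qquad \max_j\|a_j\|\lesssim\sqrt n,\qquad \frac1m\sum_ja_ja_j^\top\preceq2I,$$
$$\|Y-I-2x^\star x^{\star\top}\|=o(1),\qquad \|x^0-x^\star\|\le\delta,$$
*where $\delta=o(L^{-1/2})$ is nonrandom. Any two $l$-neighbors in $\mathcal E$ satisfy $\|x^0-x'^0\|\lesssim\beta_l$.*

The proof is in Appendix A. On $\mathcal E$ we have $\eta_0/2\le\eta\le1/8$.

### 5.1 Step 1: local geometry

Let $J$ be $[m]$ or $[m]\setminus\{l\}$, and let $f_J$ keep the terms of $f$ indexed by $J$. Consider the convex set
$$\mathcal R_J=\{x:|a_j^\top(x-x^\star)|\le w_j/25\text{ for all }j\in J\}.$$
With $u_j=a_j^\top(x-x^\star)$,
$$\nabla^2f_J(x)=\frac1m\sum_{j\in J}(2s_j^2+6s_ju_j+3u_j^2)\,a_ja_j^\top .$$
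On $\mathcal R_J$ we have $|6s_ju_j+3u_j^2|\le w_j^2/4$. So the $j$th coefficient lies between $(7s_j^2-1)/4$ and $(9s_j^2+1)/4$.

On $\mathcal E$, deleting one term changes $Y$ by $O(nL/m)=o(1)$. Hence $m^{-1}\sum_{j\in J}s_j^2a_ja_j^\top$ has spectrum in $[1-o(1),3+o(1)]$, and $I\preceq\nabla^2f_J\preceq8I$ on $\mathcal R_J$. Therefore
$$x\mapsto x-\eta\nabla f_J(x)\quad\text{is $(1-\eta)$-Lipschitz on }\mathcal R_J. \tag{1}$$

### 5.2 Step 2: error contraction

Since $x^\star\in\mathcal R_{[m]}$ and $\nabla f(x^\star)=0$, (1) shows that on $\mathcal G_t$,
$$\|x^s-x^\star\|\le(1-\eta)^s\delta\qquad(s\le t). \tag{2}$$
Thus (A) holds with $\mathcal Z_t$ the ball of radius $\delta$ about $x^\star$. For a fixed $x$ in this ball,
$$\psi_l(\omega,x)\le\delta+|g_l^\top(x-x^\star)|\le\delta(1+5\sqrt L)=o(1)$$
with probability at least $1-2n^{-12}$. This is (B).

### 5.3 Step 3: stability

Let $\omega,\omega'\in\mathcal G_t$ be $l$-neighbors, and put $d_s=\|x^s-x'^s\|$. For $J=[m]\setminus\{l\}$, the two data sets have the same $f_J$ and $\mathcal R_J$. For $s<t$, both iterates lie in $\mathcal R_J$.

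In each run, the $l$th term of the gradient has norm $O(w_l^3\sqrt n/m)=O(\beta_l)$. The step sizes satisfy $|\eta-\eta'|\lesssim\eta d_0\lesssim\eta\beta_l$, and $\|\nabla f'(x'^s)\|\le8\delta$. So (1) gives
$$d_{s+1}\le(1-\eta)d_s+C\eta\beta_l .$$
Hence $d_t\lesssim\beta_l$. The two scores in (C) differ by at most $\|a_l\|d_t/w_l\lesssim nL/m=o(1)$, which proves (C).

**Proof of Theorem 1.** Apply Lemma 1 for $t<T=\lceil2L/\eta_0\rceil$. It gives $\mathbb P(\mathcal G_T)\ge1-O(mn^{-10}/\eta_0)$.

For $t\ge T$, (2) gives $\|x^t-x^\star\|\le1/n$ on $\mathcal G_t$. All scores at time $t$ are then $O(n^{-1/2})$ by Cauchy–Schwarz, so $\mathcal G_{t+1}=\mathcal G_t$. Thus, on $\mathcal G_T$, (2) holds at all times, as does $|a_j^\top(x^t-x^\star)|\le w_j/25\le\sqrt L$. ∎

## 6 Analysis for matrix completion

By scaling, assume $\sigma_{\max}=1$. Put
$$\lambda=1/\kappa,\quad L=\log n,\quad \nu=\|X^\star\|_{2,\infty}\le\sqrt{\mu r/n},\quad \zeta_t=\varepsilon_t\nu\sqrt L .$$
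The hypotheses give
$$\nu^2\sqrt{n/p}\le\varepsilon_0,\qquad \varepsilon_0\sqrt{\mu rL}=o(1),\qquad \sqrt n\,\zeta_t=o(1). \tag{3}$$
Define $W_{jk}=\delta_{jk}/p-1$ and $\widetilde E_{jk}=\delta_{jk}E_{jk}/p$. Then
$$\nabla f(X)=\big(D(X)+N(X)\big)X,\qquad D(X)=XX^\top-M^\star,\qquad N(X)=W\circ D(X)-\widetilde E .$$
Both $D$ and $N$ are invariant under $X\mapsto XR$ for orthogonal $R$. The gradient step therefore commutes with these rotations.

We use the recipe with
$$\omega_l=(\delta_{lk},E_{lk})_{k\in[n]},\qquad \psi_l(\omega,X)=\|N(X)_lX\|,\qquad \tau_t=C_1\zeta_t .$$
Write $\Delta=X\widehat H-X^\star$, where $\widehat H$ attains $d(X,X^\star)$, and let
$$\mathcal Z_t=\{X:\|\Delta\|\le C_2\varepsilon_t,\ \|\Delta\|_{2,\infty}\le C_3\zeta_t\}.$$
We choose $C_1,C_2,C_3\ge1$ in this order, and $C_0$ last. Implicit constants do not depend on $C_1,C_2,C_3$, while $o(1)$ terms may absorb them.

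For any fixed vectors $v_k$ in a Euclidean space, Bernstein's inequality gives, with probability $1-O(n^{-10})$,
$$\Big\|\sum_kW_{lk}v_k\Big\|\lesssim\sqrt{\frac{nL}p}\max_k\|v_k\|,\qquad \Big\|\sum_k\widetilde E_{lk}v_k\Big\|\lesssim\sigma\sqrt{\frac{nL}p}\max_k\|v_k\| . \tag{4}$$
Appendix B proves (4) and the next lemma.

**Lemma 3.** *There is an event $\mathcal E$ of probability $1-O(n^{-9})$ on which, for all $j$,*
$$\|W\|\lesssim\sqrt{n/p},\quad \|\widetilde E\|\lesssim\sigma\sqrt{n/p},\quad \sum_kW_{jk}\le n,\quad \|X^{\star\top}\operatorname{diag}(W_j)X^\star\|=o(1), \tag{5}$$
$$d(X^0,X^\star)=o(1),\qquad \|D(X^0)\|\lesssim\varepsilon_0,\qquad \|D(X^0)\|_{2,\infty}\lesssim\zeta_0 .$$
*Any two $l$-neighbors in $\mathcal E$ satisfy $d(X^0,X'^0)\lesssim\zeta_0$.*

### 6.1 Step 1: local geometry

Every $X\in\mathcal Z_t$ has $\|X\|\le1+o(1)$ and $\|X\|_{2,\infty}\le2\nu$. Moreover,
$$D(X)=\Delta(X\widehat H)^\top+X^\star\Delta^\top,\qquad\text{so}\qquad \|D(X)\|\le3C_2\varepsilon_t . \tag{6}$$

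**Lemma 4.** *On $\mathcal E$, all $X,X'\in\mathcal Z_t$ satisfy*
$$\|N(X)\|\lesssim\varepsilon_t,\qquad \|N(X')X'-N(X)X\|_{\rm F}\le o(1)\|X'-X\|_{\rm F}.$$

*Proof.* Let $F,G$ be matrices with columns $f_i,g_i$. For unit vectors $a,b$,
$$a^\top(W\circ FG^\top)b=\sum_i(a\circ f_i)^\top W(b\circ g_i)\le\|W\|\,\|F\|_{2,\infty}\|G\|_{2,\infty}$$
by Cauchy–Schwarz. With (6) and (3), this gives $\|W\circ D(X)\|\lesssim\sqrt{n/p}\,\nu C_3\zeta_t=o(\varepsilon_t)$. The first claim follows.

For the second, put $V=X'-X$. The difference equals
$$N(X')V+(W\circ XV^\top)X+(W\circ VX'^\top)X .$$
The first term has Frobenius norm $o(1)\|V\|_{\rm F}$.

Row $j$ of the second term is $X_j\sum_kW_{jk}V_k^\top X_k$. Since
$$\sum_j\Big\|\sum_kW_{jk}V_k^\top X_k\Big\|_{\rm F}^2\le\|W\|^2\sum_k\|V_k\|^2\|X_k\|^2,$$
that term has Frobenius norm at most $4\nu^2\|W\|\|V\|_{\rm F}=o(1)\|V\|_{\rm F}$.

Row $j$ of the third term is $V_jX'^\top\operatorname{diag}(W_j)X$. It therefore suffices to show that
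$$\|(X^\star+\Delta')^\top\operatorname{diag}(W_j)(X^\star+\Delta)\|=o(1). \tag{7}$$
Let $S=\operatorname{diag}(|W_j|)^{1/2}$. Since $|W_{jk}|\le W_{jk}+2$, (5) gives $\|SX^\star\|^2\le3$ and $\|S\Delta\|,\|S\Delta'\|\le\sqrt{3n}\,C_3\zeta_t=o(1)$. These bounds control the three terms of (7) that contain $\Delta$ or $\Delta'$. The remaining term is $o(1)$ by (5). ∎

### 6.2 Step 2: error contraction

Since $\varepsilon_{s+1}\ge(1-\lambda\eta/5)\varepsilon_s$, induction shows that
$$y_0\le b\varepsilon_0\ \text{ and }\ y_{s+1}\le(1-\lambda\eta/2)y_s+\eta b\varepsilon_s\ \ (s<t)\quad\Longrightarrow\quad y_t\le4\kappa b\varepsilon_t. \tag{8}$$
For $Q\in\mathbb R^{n\times r}$, let $\mathcal L(Q)=Q\Sigma+M^\star Q$. We have $Q-\eta\mathcal L(Q)=Q(\tfrac12I-\eta\Sigma)+(\tfrac12I-\eta M^\star)Q$. Hence
$$\|Q-\eta\mathcal L(Q)\|\le(1-\lambda\eta)\|Q\|,\qquad\text{and so}\qquad\|\mathcal L(Q)\|\ge\lambda\|Q\|. \tag{9}$$

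**Lemma 5.** *On $\mathcal G_t$, we have $X^s\in\mathcal Z_s$ for all $s\le t$.*

*Proof.* By induction, assume this for all $s<t$. Put $Q^s=D(X^s)X^\star$. For $s<t$, abbreviate $X=X^s$, $D=D(X)$, $N=N(X)$, $Z=XX^\top$ and $G=D+N$. The next Gram matrix is $(I-\eta G)Z(I-\eta G)$. Expanding, with $Z=M^\star+D$ and $M^\star X^\star=X^\star\Sigma$, gives
$$Q^{s+1}=Q^s-\eta\mathcal L(Q^s)-\eta R,\qquad R=(2D^2+NZ+ZN-\eta GZG)X^\star .$$
By (6) and Lemma 4, $\|R\|\lesssim\varepsilon_s$. The rows of $D$, $Z$ and $M^\star$ have norm $O(\nu)$, so
$$\|R\|_{2,\infty}+\|M^\star Q^s\|_{2,\infty}\lesssim\nu(\|D\|+\|N\|)+\|NX\|_{2,\infty}\lesssim(C_1+C_2)\zeta_s .$$
The last step uses the definition of $\mathcal G_t$. Consequently,
$$\begin{aligned}
\|Q^{s+1}\|&\le(1-\lambda\eta)\|Q^s\|+C\eta\varepsilon_s,\\
\|Q^{s+1}\|_{2,\infty}&\le(1-\lambda\eta)\|Q^s\|_{2,\infty}+C\eta(C_1+C_2)\zeta_s .
\end{aligned}$$
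By Lemma 3 and (8), $\|Q^t\|\lesssim\varepsilon_t$ and $\|Q^t\|_{2,\infty}\lesssim(C_1+C_2)\zeta_t$.

We now pass to the error $\Delta$ of $X^t$. First, $\|\Delta\|\le d(X^t,X^\star)=o(1)$. For $t=0$ this is in Lemma 3. For $t>0$ it follows from
$$d(X^t,X^\star)\le d(X^{t-1},X^\star)+\eta\|\nabla f(X^{t-1})\|_{\rm F}\lesssim C_2\sqrt r\,\varepsilon_0 .$$
Since $\Delta^\top X^\star$ is symmetric, $Q^t=\mathcal L(\Delta)+\Delta\Delta^\top X^\star$. Use (9) for the spectral norm and $\Sigma\succeq\lambda I$ for each row, and absorb the quadratic term. This yields
$$\|\Delta\|\le2\kappa\|Q^t\|,\qquad \|\Delta\|_{2,\infty}\le2\kappa\big(\|Q^t\|_{2,\infty}+\nu\|\Delta\|\big).$$
Choosing $C_2$ and then $C_3$ large enough gives $X^t\in\mathcal Z_t$. ∎

This proves (A). For (B), fix $X\in\mathcal Z_t$ and write
$$N(X)_lX=\sum_kW_{lk}D(X)_{lk}X_k-\sum_k\widetilde E_{lk}X_k .$$
By (6), $|D(X)_{lk}|\le3\nu C_3\zeta_t$. So (4) and (3) give, with probability $1-O(n^{-10})$,
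$$\psi_l(\omega,X)\lesssim\sqrt{nL/p}\,(\nu^2C_3\zeta_t+\sigma\nu)\lesssim\zeta_t .$$
The implicit constant does not depend on $C_1,C_2,C_3$. We take $C_1$ to be at least twice that constant.

### 6.3 Step 3: stability

Let $\omega,\omega'\in\mathcal G_t$ be $l$-neighbors, and put $d_s=d(X^s,X'^s)$. Fix $s<t$. Let $X,X'$ be the two iterates at time $s$, rotated so that $V=X'-X$ has $\|V\|_{\rm F}=d_s$. Both lie in $\mathcal Z_s$, so $d_s\le2C_2\sqrt r\,\varepsilon_0=o(1)$.

For the first part of the gradient,
$$D(X')X'-D(X)X=VX'^\top X+XX^\top V+D(X')V .$$
The matrix $X'^\top X$ is symmetric, with spectrum in $[\lambda-o(1),1+o(1)]$. So the linear map $U\mapsto UX'^\top X+XX^\top U$ is self-adjoint, with spectrum in $[\lambda-o(1),2+o(1)]$. Since $\eta\le1/3$,
$$\big\|V-\eta[D(X')X'-D(X)X]\big\|_{\rm F}\le\big(1-\lambda\eta+o(\eta)\big)d_s. \tag{10}$$

For the second part, consider $N'(X')X'-N(X)X$. Its $l$th row has norm at most $2C_1\zeta_s$, because both data sets lie in $\mathcal G_t$. On the other rows, write it as
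$$[N'(X')X'-N'(X)X]+[N'(X)-N(X)]X .$$
The first bracket has Frobenius norm $o(1)d_s$, by Lemma 4 for $\omega'$. Outside row $l$, the matrix $N'(X)-N(X)$ is supported in column $l$. On those rows the second term therefore has Frobenius norm at most $(\|N'(X)\|+\|N(X)\|)\|X_l\|\lesssim\varepsilon_s\nu$.

Together with (10), these bounds give
$$d_{s+1}\le(1-\lambda\eta/2)d_s+C\eta C_1\zeta_s .$$
By Lemma 3 and (8), $d_t\lesssim C_1\zeta_t$. The scores are rotation invariant, so by Lemma 4 the two scores in (C) differ by $o(1)d_t\le\tau_t/2$.

**Proof of Theorem 2.** Lemmas 1 and 3 give $\mathbb P(\mathcal G_T)\ge1-O(Tn^{-9})$. On this event, Lemma 5 gives the spectral and row bounds. The Frobenius bound follows from $\|\Delta\|_{\rm F}\le\sqrt r\|\Delta\|$ and $\|X^\star\|_{\rm F}\ge\sqrt{\lambda r}$. ∎

## 7 Analysis for blind deconvolution

By scaling, assume $\|h^\star\|=\|x^\star\|=1$. Put
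$$L=\log m,\qquad \beta=\mu/\sqrt m,\qquad \theta=\beta\sqrt K\le L^{-9/2},\qquad P=BB^{\mathsf H}.$$
Since $\|Bh^\star\|=1$, we have $\mu\ge1$ and $\|b_j\|=\sqrt{K/m}\le\theta$.

For $z=(h,x)$, write $u=Bh$ and $v=Ax$. Products and moduli of vectors in $\mathbb C^m$ are entrywise. Thus $y=u^\star\bar v^\star$, $w=u\bar v-y$, and
$$g(z)=\big(\|x\|^{-2}B^{\mathsf H}(wv),\ \|h\|^{-2}A^{\mathsf H}(\bar wu)\big).$$
Substitution shows that $g(z_\alpha)=g(z)_\alpha$. We may therefore choose the common phase of $h^0$ and $x^0$ to minimize $\|z^0-z^\star\|$.

We use the recipe with
$$\omega_l=a_l,\qquad \psi_l(\omega,z)=|a_l^{\mathsf H}(x-x^\star)|,\qquad \tau_t=L^{-7/4}.$$

**Lemma 6.** *There is an event $\mathcal E$ of probability $1-O(m^{-10})$ on which $\|v^\star\|_\infty\le4\sqrt L$, $\max_j\|a_j\|\lesssim\sqrt{KL}$, and the following hold. For all $c\in\mathbb C^m$ and all $u$ in the range of $B$,*
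$$\|\operatorname{diag}(c)A\|^2\lesssim K\|c\|_\infty^2+L\|c\|^2, \tag{11}$$
$$\big\|P\big(u(|v^\star|^2+c)\big)-u\big\|_\infty\lesssim(L^{-5/2}+L\|c\|_\infty)\|u\|_\infty . \tag{12}$$
*Up to errors of spectral norm $O(L^{-5/2})$,*
$$\begin{aligned}
B^{\mathsf H}\operatorname{diag}(|v^\star|^2)B&\approx I,& A^{\mathsf H}\operatorname{diag}(|u^\star|^2)A&\approx I,\\
B^{\mathsf H}\operatorname{diag}(u^\star v^\star)\bar A&\approx h^\star x^{\star\top},& M&\approx h^\star x^{\star\mathsf H}.
\end{aligned} \tag{13}$$
*Also $\|z^0-z^\star\|\lesssim L^{-5/2}$ and $\|u^0\|_\infty\le2\beta$. Any two $l$-neighbors in $\mathcal E$ satisfy $\|z^0-z'^0\|\lesssim\beta\theta L$.*

The proof is in Appendix C.

### 7.1 Step 1: local geometry

Regard $\mathbb C^{2K}$ as a real Euclidean space, and define
$$\mathcal H(p,q)=\big(p+(q^{\mathsf H}x^\star)h^\star,\ q+(p^{\mathsf H}h^\star)x^\star\big).$$
This map is self-adjoint. For $e=(p,q)$,
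$$\langle e,\mathcal He\rangle=\|e\|^2+2\operatorname{Re}\big[(p^{\mathsf H}h^\star)(q^{\mathsf H}x^\star)\big], \tag{14}$$
so $0\preceq\mathcal H\preceq2I$.

Let $J$ be $[m]$ or $[m]\setminus\{l\}$, and let $g_J$ keep the terms of $g$ indexed by $J$. Define the convex set
$$\mathcal R_J=\{z:\ \|z-z^\star\|\le L^{-2},\ \text{ and }|v_j-v^\star_j|\le L^{-3/2},\ |u_j|\le3\beta\text{ for }j\in J\}.$$

**Lemma 7.** *On $\mathcal E$, the real derivative of $g_J$ satisfies $\|\mathrm Dg_J(z)-\mathcal H\|\lesssim1/L$ for all $z\in\mathcal R_J$.*

*Proof.* First omit the factors $\|x\|^{-2}$ and $\|h\|^{-2}$. With all vectors in $\mathbb C^m$ set to zero outside $J$, the derivative in direction $(p,q)$ is
$$\Big(B^{\mathsf H}\big[|v|^2Bp+uv\,\overline{Aq}+w\,Aq\big],\ \ A^{\mathsf H}\big[|u|^2Aq+uv\,\overline{Bp}+\bar w\,Bp\big]\Big). \tag{15}$$
At $z=z^\star$ and $J=[m]$, this operator is $\mathcal H+O(L^{-5/2})$, by (13) and the transpose of its third relation. Deleting the $l$th term changes it by $O(\|b_l\|^2|v_l^\star|^2+\|a_l\|^2|u_l^\star|^2)=O(\theta^2L)$.

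Moving from $z^\star$ to $z\in\mathcal R_J$ changes the coefficients in (15) by vectors $c$ of three kinds.

- For $c=|v|^2-|v^\star|^2$, we have $\|c\|_\infty\lesssim1/L$, and $\|B\|=1$.
- For $c=|u|^2-|u^\star|^2$, we have $\|c\|_\infty\lesssim\beta^2$ and $\|c\|_1\lesssim L^{-2}$. Applying (11) to $|c|^{1/2}$ gives $\|A^{\mathsf H}\operatorname{diag}(c)A\|\lesssim\theta^2+1/L$.
- For $c=uv-u^\star v^\star$ or $c=w$, we have $\|c\|_\infty\lesssim\beta\sqrt L$ and $\|c\|\le\|u\|L^{-3/2}+\|u-u^\star\|\|v^\star\|_\infty\lesssim L^{-3/2}$. By (11), $\|\operatorname{diag}(c)A\|\lesssim\theta\sqrt L+1/L$, and likewise for $\bar c$.

So (15) is $\mathcal H+O(1/L)$ on $\mathcal R_J$. The unscaled map vanishes at $z^\star$, and hence has norm $O(L^{-2})$ on $\mathcal R_J$. The omitted factors are $1+O(L^{-2})$ and have bounded derivatives. Restoring them changes the derivative by $O(L^{-2})$. ∎

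### 7.2 Step 2: error contraction

**Lemma 8.** *Let $\delta=\|z^0-z^\star\|$. On $\mathcal G_t$, for all $s\le t$,*
$$\operatorname{dist}(z^s,z^\star)\le(1-\eta/4)^s\delta,\qquad \|z^s-z^\star\|\le13\delta,\qquad \|u^s\|_\infty\le2\beta, \tag{16}$$
*and $|\alpha^s-1|\lesssim L^{-5/2}$. For $s<t$, both $z^s$ and $(z^s)_{\alpha^s}$ lie in $\mathcal R_{[m]}$.*

*Proof.* Lemma 6 gives (16) at time $0$. Suppose it holds through time $s$, and drop the superscript $s$. Since
$$|\alpha-1|\|x\|\le\|\alpha x-x^\star\|+\|x-x^\star\|\le14\delta,$$
we have $|\alpha-1|\lesssim L^{-5/2}$. Now let $s<t$. Then $\|v-v^\star\|_\infty\le L^{-7/4}$, so $z$ and $z_\alpha$ lie in $\mathcal R_{[m]}$. We prove (16) at time $s+1$.

Write $e=(p,q)=z_\alpha-z^\star$. The first-order condition for the optimal $\alpha$ is
$$q^{\mathsf H}(x^\star+q)=(h^\star+p)^{\mathsf H}p. \tag{17}$$
Substituting for $q^{\mathsf H}x^\star$ in (14) gives $\langle e,\mathcal He\rangle\ge\|e\|^2-2\|e\|^3$. Since $\mathcal H^2\preceq2\mathcal H$ and $\eta\le1/2$,
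$$\|e-\eta\mathcal He\|^2\le\|e\|^2-\eta\langle e,\mathcal He\rangle\le(1-\eta+o(\eta))\|e\|^2 .$$
By Lemma 7, $g(z_\alpha)=\mathcal He+O(\|e\|/L)$. Therefore
$$\operatorname{dist}(z^{s+1},z^\star)\le\|e-\eta g(z_\alpha)\|\le(1-\eta/4)\|e\| .$$

Next, $\|g(z)\|\le(1+o(1))\|g(z_\alpha)\|\le3\|e\|$. The steps taken so far thus have total length at most $3\eta\sum_{i\ge0}(1-\eta/4)^i\delta=12\delta$. This gives the second bound.

Finally, put $\tilde\eta=\eta/\|x\|^2\le1$. Apply (12) to $u$ with $c=|v|^2-|v^\star|^2$, and to $u^\star$ with $c=\bar v^\star(v-v^\star)$. In both cases $\|c\|_\infty\lesssim L^{-5/4}$. With the error measured in $\|\cdot\|_\infty$,
$$u^{s+1}=u-\tilde\eta P(u|v|^2-yv)=(1-\tilde\eta)u+\tilde\eta\big(u^\star+O(\beta L^{-1/4})\big).$$
Hence $\|u^{s+1}\|_\infty\le2\beta$. ∎

Thus (A) holds with $\mathcal Z_t$ a ball of radius $CL^{-5/2}$ about $z^\star$. For a fixed $z$ in this ball, $\psi_l(\omega,z)\le4\sqrt L\|x-x^\star\|\lesssim L^{-2}$ with probability at least $1-m^{-16}$. This gives (B).

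### 7.3 Step 3: stability

Let $t\le T=\lceil8L/\eta\rceil$, and let $\omega,\omega'\in\mathcal G_t$ be $l$-neighbors. Put $d_s=\|z^s-z'^s\|$. For $J=[m]\setminus\{l\}$, the two data sets have the same $g_J$ and $\mathcal R_J$. Since $\|I-\eta\mathcal H\|\le1$, Lemma 7 shows that $z\mapsto z-\eta g_J(z)$ is $(1+C\eta/L)$-Lipschitz on $\mathcal R_J$.

For $s<t$, both iterates lie in $\mathcal R_J$. In each run, the $l$th term of $g$ has norm at most
$$C|w_l|\big(|v_l|\|b_l\|+|u_l|\|a_l\|\big)\lesssim\beta\sqrt L\cdot\theta\sqrt L .$$
Consequently,
$$d_{s+1}\le(1+C\eta/L)d_s+C\eta\beta\theta L .$$
We have $(1+C\eta/L)^T=O(1)$ and $\eta T\lesssim L$, so $d_t\lesssim\beta\theta L^2$. The two scores in (C) differ by at most $\|a_l\|d_t\lesssim\theta^2L^{5/2}=o(\tau_t)$.

**Proof of Theorem 3.** Lemmas 1 and 6 give $\mathbb P(\mathcal G_T)\ge1-O(m^{-10}/\eta)$. For $t\ge T$, Lemma 8 gives $\|\alpha^tx^t-x^\star\|\le m^{-2}$ on $\mathcal G_t$. Hence
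$$\|v^t-v^\star\|_\infty\lesssim m^{-2}\sqrt{KL}+|\alpha^t-1|\sqrt L\lesssim L^{-2},$$
and $\mathcal G_{t+1}=\mathcal G_t$. So on $\mathcal G_T$, Lemma 8 holds at all times. Its first bound and the inclusion $(z^t)_{\alpha^t}\in\mathcal R_{[m]}$ give the three assertions. ∎

## 8 Discussion

In all three problems, incoherence follows from concentration at a fixed point and stability between two well-behaved runs. Stability need not come from contraction: in Section 7, a slow expansion over a logarithmic time span is enough. We have not tried to improve the sample sizes. It would be interesting to see whether the same argument reaches the sharper completion bound of [CLL], or extends to random initialization.

## A Proofs for phase retrieval

*Proof of Lemma 2.* **Concentration.** The first three bounds follow from Gaussian tails and Fact 1 with $\tau=n$.

For $k=2,4,6$, the average $m^{-1}\sum_js_j^k$ has 40th central moment $O(m^{-20})$. By Markov's inequality, it is within $m^{-1/4}$ of its mean with probability $1-O(m^{-10})$. Condition on such $s_j$, with $\max_j|s_j|\le5\sqrt L$, and put $Y^\star=I+2x^\star x^{\star\top}$. Then
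$$(Y-Y^\star)x^\star=\Big(\frac1m\sum_js_j^4-3\Big)x^\star+\frac1m\sum_js_j^3g_j .$$
The last sum is Gaussian with covariance $\preceq CI/m$. So with probability $1-O(e^{-n})$,
$$\|(Y-Y^\star)x^\star\|\lesssim m^{-1/4}+\sqrt{n/m}=o(L^{-1/2}).$$
On the orthogonal complement of $x^\star$, apply Fact 1 to the $g_j$ with weights $s_j^2/m$ and $\tau=n$. It bounds the compression of $Y-Y^\star$ by $O(m^{-1/4}+\sqrt{n/m}+nL/m)$. Hence $\|Y-Y^\star\|=o(1)$.

**Initialization.** Let $x^{(l)}$ be the spectral estimate computed from $Y^{(l)}=Y-s_l^2a_la_l^\top/m$, with the same sign convention as $x^0$. It is a function of $(a_j)_{j\ne l}$. We may therefore include in $\mathcal E$ the bounds
$$|a_l^\top(x^{(l)}-x^\star)|\le5\sqrt L\,\|x^{(l)}-x^\star\|\qquad(l\in[m]).$$
We have $\|Y-Y^{(l)}\|=o(1)$ and $\|(Y-Y^{(l)})x^\star\|\lesssim L^{3/2}\sqrt n/m=o(L^{-1/2})$. Lemma 9 with $S=S^\star=Y^\star/3$ puts both $x^0$ and $x^{(l)}$ within $o(L^{-1/2})$ of $x^\star$. In particular, $|a_l^\top x^{(l)}|\le|s_l|+1$.

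Lemma 9 with $S=Y/3$ and $S'=Y^{(l)}/3$ now gives
$$\|x^0-x^{(l)}\|\lesssim(L\sqrt n/m)\,|a_l^\top x^0| .$$
Thus $|a_l^\top x^0|\le|s_l|+1+O(nL/m)|a_l^\top x^0|$. It follows that $|a_l^\top x^0|\lesssim w_l$ and $\|x^0-x^{(l)}\|\lesssim\beta_l$. Two $l$-neighbors share $x^{(l)}$, so the triangle inequality finishes the proof. ∎

## B Proofs for matrix completion

*Proof of (4).* For integers $k\ge2$, we have $\mathbb E|W_{lj}|^k\le p^{1-k}$ and $\mathbb E|\widetilde E_{lj}|^k\le k!(C\sigma)^kp^{1-k}$. Apply Fact 2, and use $L/p\le\sqrt{nL/p}$. ∎

*Proof of Lemma 3.* **Concentration.** Fact 3 gives $\|W\|\lesssim\sqrt{n/p}+\sqrt L/p\lesssim\sqrt{n/p}$.

For $\widetilde E$, set to zero the noise entries that exceed $C\sigma\sqrt L$ in modulus. With probability $1-O(n^{-10})$ this changes nothing, and it shifts each mean by at most $\sigma n^{-10}$. After centering, Fact 3 gives $\|\widetilde E\|\lesssim\sigma(\sqrt{n/p}+L/p)\lesssim\sigma\sqrt{n/p}$, since $np\ge L^2$.

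The other two bounds in (5) follow from (4), with $v_k=1$ and with $v_k=X_k^{\star\top}X_k^\star$ in the Frobenius norm.

**Initialization.** Let $F=M^0-M^\star=W\circ M^\star+\widetilde E=-N(0)$. The first display in the proof of Lemma 4 gives $\|F\|\le\nu^2\|W\|+\|\widetilde E\|\lesssim\varepsilon_0$. By Lemma 9, $d(X^0,X^\star)\lesssim\sqrt r\,\varepsilon_0=o(1)$.

Let $F^{(l)}$ be $F$ with row and column $l$ set to zero, so that $\|F^{(l)}\|\le\|F\|$. Let $X^{(l)}$ be the leading factor of $M^\star+F^{(l)}$, as defined in Appendix D.2. It depends only on $\omega_{-l}$. By (4) and $|M^\star_{lk}|\le\nu^2$, we may include in $\mathcal E$ the bounds
$$\|F_lX^{(l)}\|\lesssim\varepsilon_0\sqrt L\,\|X^{(l)}\|_{2,\infty}\qquad(l\in[n]).$$
Lemma 9 then gives
$$d(X^0,X^{(l)})\lesssim\|(F-F^{(l)})X^{(l)}\|_{\rm F}\le\|F_lX^{(l)}\|+\|F\|\|X^{(l)}_l\|\lesssim\varepsilon_0\sqrt L\,\|X^{(l)}\|_{2,\infty}.$$
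Since $\varepsilon_0\sqrt L=o(1)$, this implies $\|X^{(l)}\|_{2,\infty}\le2\|X^0\|_{2,\infty}$. Also $\|F_lX^0\|\le\|F_lX^{(l)}\|+\|F\|\,d(X^0,X^{(l)})$. Therefore
$$d(X^0,X^{(l)})+\|F_lX^0\|\lesssim\varepsilon_0\sqrt L\,\|X^0\|_{2,\infty}. \tag{18}$$
The eigenvalue equation is $X^0\Lambda=M^\star X^0+FX^0$, with $\Lambda\succeq\lambda I/2$. It gives $\|X^0\|_{2,\infty}\le C\nu+o(1)\|X^0\|_{2,\infty}$, so the right side of (18) is $O(\zeta_0)$. Two $l$-neighbors share $X^{(l)}$, which proves the last claim of the lemma.

It remains to bound $D(X^0)$. Weyl's inequality gives $\|X^0X^{0\top}-M^0\|\le\|F\|$, so $\|D(X^0)\|\le2\|F\|$. With $\Pi=U^0U^{0\top}$,
$$D(X^0)=F\Pi-M^\star(I-\Pi)=F\Pi+U^\star U^{\star\top}D(X^0)(I-\Pi).$$
Its $l$th row therefore has norm $O(\|F_lX^0\|+\nu\varepsilon_0)=O(\zeta_0)$. ∎

## C Proofs for blind deconvolution

*Proof of Lemma 6.* The bound on $v^\star$ is a Gaussian tail bound. Each probabilistic estimate below fails with probability $O(m^{-10})$.

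**Proof of (11).** For each nonempty $J\subset[m]$, apply Fact 1 with weights $1_J$ and $\tau=12|J|L$. There are at most $m^k$ sets of size $k$. So, simultaneously for all $J$,
$$\Big\|\sum_{j\in J}a_ja_j^{\mathsf H}\Big\|\lesssim K+|J|L .$$
Singletons give the bound on $\|a_j\|$. For (11), take $J=\{j:|c_j|^2>s\}$ and integrate over $0\le s\le\|c\|_\infty^2$.

**Proof of (12).** Let $|l-j|_m$ denote cyclic distance. Put $\phi_{lj}=\min\{K/m,\,1/|l-j|_m\}$, with $1/0=\infty$. Summing a geometric series gives $|P_{lj}|\le\phi_{lj}$. Also
$$\sum_j\phi_{lj}\lesssim L,\qquad \sum_j|P_{lj}|^2=K/m\le\theta^2 .$$
For any $l,j,k$, one of $|l-j|_m$ and $|j-k|_m$ is at least $|l-k|_m/2$. Hence $\min\{|P_{lj}|,|P_{jk}|\}\le2\phi_{lk}$, and
$$\sum_j|P_{lj}P_{jk}|^2\le4\phi_{lk}^2\sum_j\big(|P_{lj}|^2+|P_{jk}|^2\big)\le8\theta^2\phi_{lk}^2 .$$
Let $\Gamma=\operatorname{diag}(|v^\star|^2-1)$. Apply Fact 1 in dimension one, with $\tau=12L$, to the real and imaginary parts of the weights $P_{lj}P_{jk}$. This gives $|(P\Gamma P)_{lk}|\lesssim L\theta\phi_{lk}$ for all $l,k$. Summing over $k$,
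$$\|P\Gamma P\|_{\infty\to\infty}\lesssim\theta L^2\le L^{-5/2}. \tag{19}$$
Since $Pu=u$, the vector in (12) equals $P\Gamma Pu+P(uc)$. So (12) follows from (19) and $\|P\|_{\infty\to\infty}\lesssim L$.

**Proof of (13).** The matrix $P\Gamma P$ is Hermitian, so $\|B^{\mathsf H}\Gamma B\|=\|P\Gamma P\|\le\|P\Gamma P\|_{\infty\to\infty}$. This gives the first relation. Fact 1 with weights $|u_j^\star|^2$ gives the second, with error $O(\theta\sqrt L)$.

For the fourth, write $A=v^\star x^{\star\mathsf H}+A_\perp$, where $A_\perp=A(I-x^\star x^{\star\mathsf H})$ is independent of $v^\star$. Then
$$M=B^{\mathsf H}\operatorname{diag}(|v^\star|^2)B\,h^\star x^{\star\mathsf H}+B^{\mathsf H}\operatorname{diag}(y)A_\perp .$$
The first term is $h^\star x^{\star\mathsf H}+O(L^{-5/2})$. Given $v^\star$, the matrix $B^{\mathsf H}\operatorname{diag}(y)$ is fixed, has norm $O(\beta\sqrt L)$, and has rank at most $K$. By unitary invariance, the norm of the second term is at most $O(\beta\sqrt L)$ times that of a $K\times K$ standard Gaussian matrix. By Fact 1, this is $O(\beta\sqrt L\sqrt{K+L})=O(\theta L)$. The third relation follows in the same way from $\bar A=\bar v^\star x^{\star\top}+\bar A_\perp$.

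**Initialization.** The vector $z^0$ is the rank-one leading factor of
$$2\begin{pmatrix}0&M\\M^{\mathsf H}&0\end{pmatrix}.$$
Replacing $M$ by $h^\star x^{\star\mathsf H}$ gives the factor $z^\star$. Replacing it by $M-y_lb_la_l^{\mathsf H}$ gives a factor $z^{(l)}=(h^{(l)},x^{(l)})$, whose phase we choose closest to $z^\star$. This factor depends only on $\omega_{-l}$. We may therefore include in $\mathcal E$ the bounds $|a_l^{\mathsf H}(x^{(l)}-x^\star)|\le4\sqrt L\|x^{(l)}-x^\star\|$.

Since $\|y_lb_la_l^{\mathsf H}\|\lesssim\theta^2L$, Lemma 9 and (13) put both $z^0$ and $z^{(l)}$ within $O(L^{-5/2})$ of $z^\star$.

Let $\xi=\|v^0-v^\star\|_\infty$. The singular vector equation gives $\sigma_1(M)u^0=P(yv^0)$, where $\sigma_1(M)=1+o(1)$. By (12),
$$\|u^0\|_\infty\le\beta\big(1+o(1)+CL^{3/2}\xi\big). \tag{20}$$
Lemma 9 now gives
$$\|z^0-z^{(l)}\|\lesssim|y_l|\big(\|b_l\||v_l^0|+\|a_l\||u_l^0|\big)\lesssim\beta\theta L(1+L^{3/2}\xi). \tag{21}$$
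Hence
$$\xi\le\max_l\big(|a_l^{\mathsf H}(x^{(l)}-x^\star)|+\|a_l\|\|z^0-z^{(l)}\|\big)\lesssim L^{-2}+\theta^2L^{3/2}(1+L^{3/2}\xi).$$
As $\theta^2\le L^{-9}$, we conclude that $\xi\lesssim L^{-2}$. Then (20) gives $\|u^0\|_\infty\le2\beta$, and (21) gives $\|z^0-z^{(l)}\|\lesssim\beta\theta L$. Two $l$-neighbors share $z^{(l)}$, which finishes the proof. ∎

## D Technical lemmas

### D.1 Concentration inequalities

**Fact 1.** Let $a_j$ be independent standard real or complex Gaussian vectors in dimension $d$. Let $c$ be a fixed real vector, and let $\tau\ge1$. With probability at least $1-2e^{-\tau}$,
$$\Big\|\sum_jc_j(a_ja_j^{\mathsf H}-I)\Big\|\lesssim\|c\|\sqrt{d+\tau}+\|c\|_\infty(d+\tau).$$
This is the scalar Bernstein inequality [Ver, Theorem 2.8.2], applied to the quadratic form on a $1/4$-net of the sphere of size at most $9^{2d}$.

**Fact 2** (Bernstein's inequality in Hilbert space [PS]). Let $\xi_j$ be independent centered vectors with $\sum_j\mathbb E\|\xi_j\|^k\le\frac12k!\,v^2b^{k-2}$ for all integers $k\ge2$. Then, for $s>0$,
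$$\mathbb P\Big\{\Big\|\sum_j\xi_j\Big\|\ge s\Big\}\le2\exp\Big(-\frac{s^2}{2(v^2+bs)}\Big).$$

**Fact 3** ([BvH, Corollary 3.12 and Remark 3.13]). Let $S$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|S_{jk}|\le b$ and $\max_j\sum_k\mathbb ES_{jk}^2\le v^2$. Then, for $s>0$,
$$\mathbb P\{\|S\|\ge Cv+s\}\le n\exp\big(-s^2/(Cb^2)\big).$$

### D.2 A matrix perturbation bound

The *leading factor* of a Hermitian matrix is $U\Lambda_+^{1/2}$, where $(U,\Lambda)$ are its top $r$ eigenpairs and $\Lambda_+$ is the positive part of $\Lambda$. The next lemma combines the Davis–Kahan argument [DK] with a factor inequality of Tu et al. [TBSSR].

**Lemma 9.** *Let $S^\star$ be Hermitian with $\|S^\star\|\le2$ and $\lambda_r(S^\star)-\max\{\lambda_{r+1}(S^\star),0\}\ge\gamma>0$, where $\lambda_{r+1}=0$ if $r$ is the dimension. Let $S,S'$ be Hermitian and within $\gamma/4$ of $S^\star$. Their leading factors satisfy*
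$$d(X,X')\le C_\gamma\|(S-S')X\|_{\rm F}.$$
*If $r=1$ and both factors have real inner product at least $1/2$ with the leading factor $X^\star$ of $S^\star$, the same bound holds for $\|X-X'\|$.*

*Proof.* Constants here may depend on $\gamma$. Put $\epsilon=\|(S-S')X\|_{\rm F}$, and let $\Pi,\Pi'$ be the two leading eigenprojections. By Weyl's inequality, $\sigma_r(X)^2\ge3\gamma/4$ and $\lambda_r(S)-\lambda_{r+1}(S')\ge\gamma/2$.

A leading eigenpair $(\lambda,u)$ of $S$ satisfies $(\lambda I-S')u=(S-S')u$. Project this onto the range of $I-\Pi'$ and sum the squares over the $r$ eigenpairs. Since the projections have equal rank,
$$\|\Pi'(I-\Pi)\|_{\rm F}=\|(I-\Pi')\Pi\|_{\rm F}\lesssim\|(S-S')\Pi\|_{\rm F}\lesssim\epsilon .$$
For $Z=XX^{\mathsf H}$ and $Z'=X'X'^{\mathsf H}$, the identity
$$Z-Z'=\Pi'(S-S')\Pi+(I-\Pi')Z-Z'(I-\Pi)$$
now gives $\|Z-Z'\|_{\rm F}\lesssim\epsilon$.

Rotate $X$ optimally towards $X'$, and put $V=X-X'$ and $G=X+X'$. Then $V^{\mathsf H}G$ is Hermitian, $G^{\mathsf H}G\succeq X^{\mathsf H}X$, and $2(Z-Z')=VG^{\mathsf H}+GV^{\mathsf H}$. Therefore
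$$2\|Z-Z'\|_{\rm F}^2=\|VG^{\mathsf H}\|_{\rm F}^2+\operatorname{tr}\big[(V^{\mathsf H}G)^2\big]\ge\sigma_r(X)^2\|V\|_{\rm F}^2 .$$
This proves the first claim.

For the second, let $a,b\ge1/2$ be the two inner products, and let $e^{i\varphi}$ be the optimal phase. Then
$$\sqrt{ab}\,|e^{i\varphi}-1|\le|ae^{i\varphi}-b|\le\|X^\star\|\,d(X,X').$$
Hence $\|X-X'\|\le d(X,X')+|e^{i\varphi}-1|\|X\|\lesssim d(X,X')$. ∎
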